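# Solving Semidefinite Programs at the Heisenberg Limit: Optimal Quantum Query Bounds for Unbalanced Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, the quantum query complexity of semidefinite programs whose two dimensions are polynomially far apart. The input consists of block-encodings of $m$ constraint matrices of size $n\times n$. The inverse accuracy $\gamma=Rr/\varepsilon$, scaled by the primal and dual radii, may be arbitrarily large. For a sufficiently large absolute constant $\kappa$, we prove the following.

- If $n\ge m^\kappa$, finding a dual solution takes $\widetilde\Theta(\sqrt n\,\gamma\min\{\sqrt m,\gamma\})$ queries.
- If $m\ge n^\kappa$, finding an explicit primal solution takes $\widetilde\Theta(\sqrt m\,\gamma\min\{n,\gamma\})$ queries.

The general solver of van Apeldoorn and Gilyén uses $\widetilde O(\sqrt m\gamma^4+\sqrt n\gamma^5)$ queries.

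Both upper bounds follow from one theorem: the top eigenvalue of a $d$-parameter affine family of $N\times N$ Hermitian contractions can be minimized over any known convex body with $\widetilde O((\sqrt{Nd}+d^{O(1)})/\varepsilon)$ queries. A cutting-plane method calls for about $d$ adaptive eigenvector searches. Apart from the additive term, we run it for the price of $\sqrt d$ searches. The main tools are a hierarchy of rarely refreshed Gibbs states, a test that reuses their samples across iterations, and a procedure that reads a cutting plane from one copy of a state.

## 1 Introduction

Semidefinite programming is among the most studied candidates for a quantum speedup in optimization. We consider the primal–dual pair

$$
\mathrm{OPT}=\max_{X\succeq0}\{\operatorname{Tr}(CX):\operatorname{Tr}(A_jX)\le b_j\ \ \forall j\in[m]\}
=\min_{y\ge0}\Big\{b^\top y:\sum_jy_jA_j\succeq C\Big\},
$$

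where $C$ and the $A_j$ are $n\times n$ Hermitian matrices of norm at most one. Following [AG19], we take $A_1=I$ and $b_1=R\ge1$. We assume $|b_j|\le R$ and that some optimal dual solution has $\ell_1$-norm at most a known $r\ge1$. For $0<\varepsilon\le1$, put $\gamma=Rr/\varepsilon$.

A *dual solution* is a feasible $y$ with $b^\top y\le\mathrm{OPT}+\varepsilon$. A *primal solution* is a matrix $X\succeq0$ with objective at least $\mathrm{OPT}-\varepsilon$ and constraint violations at most $\varepsilon/r$. Both are to be written down classically.

We use the quantum operator model of [AG19]. A query applies a block-encoding of $C$, applies one of $A_j$ controlled on $j$, or reads $b_j$. Upper bounds in this model transfer to $s$-sparse inputs with an extra factor $\widetilde O(s)$.

At constant $\gamma$, the complexity is settled. It is $\widetilde\Theta(\sqrt m+\sqrt n)$ for quantum algorithms [BS17, BKL+19, AG19]. For constant sparsity, Brandão, Dalzell, Gilyén and Vasconcelos [BDGV26] recently showed that it is $\widetilde\Theta(m+n)$ classically.

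The dependence on $\gamma$ is much less understood. The quantum solver of [AG19] pays $\gamma^5$, although a single eigenvalue can be estimated at a cost linear in the inverse precision. This linear scaling is known as the Heisenberg limit. The authors of [BDGV26] ask whether a quantum solver can improve its dependence on $\gamma$ by accounting for errors over a whole trajectory. We study the sharp form of that question:

> *How many quantum queries does an SDP require, as a function of the accuracy and both dimensions?*

We answer it when one dimension exceeds a fixed power of the other.

### 1.1 Comparison with Prior Works

| Result | Setting | Queries, up to logarithms |
|---|---|---|
| [AG19] | all SDPs | $O(\sqrt m\gamma^4+\sqrt n\gamma^5)$ |
| [BGJST23] | matrix games (linear programs) | $O((\sqrt m+\sqrt n)\gamma^{2.5})$ |
| [LZ22] with eigenvalue estimation | all SDPs | $O(m^4\sqrt n\gamma)$ or $O(n^8\sqrt m\gamma)$ |
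| [BS17, AG19] | lower bounds | $\Omega(\sqrt n+\sqrt m\gamma)$ |
| **This work** | $n\ge m^\kappa$, dual output | $\Theta(\sqrt n\,\gamma\min\{\sqrt m,\gamma\})$ |
| **This work** | $m\ge n^\kappa$, primal output | $\Theta(\sqrt m\,\gamma\min\{n,\gamma\})$ |

The third row combines two known tools. An approximately convex function of $d$ variables can be minimized with $\widetilde O(d^3)$ quantum evaluations at accuracy $\varepsilon/d$ [LZ22], and here each evaluation is an eigenvalue estimation. Linear dependence on $\gamma$ is therefore available, at the price of many searches over the large space. Even an ideal cutting-plane method makes about $d$ such searches.

For tall linear programs, Apers and Gribling [AG23] obtain square-root dependence on the number of constraints and polylogarithmic dependence on the accuracy, using exact entries. Sannia et al. [SJLM26] give further upper and lower bounds for matrix games with entry queries. These results do not address noncommuting constraints.

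### 1.2 Main Result 1: Many Adaptive Searches for the Price of a Few

Let $Y\subset\mathbb R^d$ be a known convex body. Let $G$ be an affine map from $Y$ to $N\times N$ Hermitian contractions, and put $F(y)=\lambda_{\max}(G(y))$. A query applies a block-encoding of $G(y)$ at a point $y\in Y$ of our choice.

**Theorem 1.1 (Eigenvalue minimization).** *For $0<\varepsilon\le1$, a quantum algorithm finds, with probability at least $2/3$, a point $y$ with $F(y)\le\min_YF+\varepsilon$ and an estimate of $\min_YF$ within $\varepsilon$. It uses*

$$
\widetilde O\left(\frac{\sqrt{Nk}+d^{O(1)}}{\varepsilon}\right)
$$

*queries, where $k=d$. If $Y$ is the probability simplex or the set of density matrices, one may take $k=\min\{d,\varepsilon^{-2}\}$.*

The bound resembles the cost $\sqrt{Nk}$ of finding $k$ marked items. Three obstacles separate our problem from that one.

**The searches are adaptive.** Each cutting plane changes the matrix that must be searched next. We therefore make a fresh search only for violations of size about $\varepsilon\sqrt k$, which are cheaper to detect. Smaller violations are controlled by a hierarchy of Gibbs states. Colder states cost more and are refreshed less often. The output is an average of the points that pass all tests.

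**Samples cannot be copied.** Each Gibbs state must serve many rounds. We store its heavy eigenspace as a Slater determinant, which can be used without being disturbed. For the remainder, we design a sequential measurement that consumes one sample per cutting plane.

**A violating state is not yet a cutting plane.** We must extract $d$ numbers from one copy, at a cost linear in $1/\varepsilon$. We allow the copy to drift while nearly conserving its energy. The outcomes then describe some violating state, and any such state gives a valid cut. Measuring resolvents makes inverse-polynomial precision in $d$ and the logarithms sufficient.

Several ingredients have precedents.

- Alternating between reweighting and solving a sample goes back to Clarkson [Cla95]. Nested time blocks are standard in adaptive regret [DGS15], and the resolvent is the barrier of [BSS12].
- Splitting a distribution into heavy and light parts underlies quantum multi-sampling [Ham22, BGJST23].
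- Measurements protected by a Hamiltonian appear in [AV93] and, for thermal states, in [JLL26, CG26].
- Random perturbation turns evaluations into cuts in [LSV18].

### 1.3 Main Result 2: Tight Bounds for SDP Solving

**Theorem 1.2 (Query complexity of unbalanced SDPs).** *There is an absolute constant $\kappa$ such that the following holds in the quantum operator model, for all $m,n\ge3$ and all $\gamma$ above an absolute constant.*

1. *If $n\ge m^\kappa$, finding a dual solution has bounded-error query complexity $\widetilde\Theta(\sqrt n\,\gamma\min\{\sqrt m,\gamma\})$.*
2. *If $m\ge n^\kappa$, finding a primal solution has bounded-error query complexity $\widetilde\Theta(\sqrt m\,\gamma\min\{n,\gamma\})$.*

*Both algorithms also estimate $\mathrm{OPT}$ within $\varepsilon$. The lower bounds lose no logarithms and need only $n\ge m$ and $m\ge n^2$, respectively.*

The hard instances in the first case are diagonal. With few constraints, SDPs are thus no harder than linear programs. In the second case, Theorem 1.1 solves diagonal instances with $\widetilde O(\sqrt{mn}\,\gamma)$ queries. For $\gamma\ge n$, general SDPs are then harder by a factor of $\sqrt n$, up to logarithms.

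### 1.4 Discussion

The Quantum OR lemma shares a Gibbs sample among many constraints. Our algorithm shares it among many iterations, and the lower bounds show that this sharing is optimal in the stated regimes.

The results have three limitations. First, our proof gives a large $\kappa$, and we do not settle comparable $m$ and $n$. Second, we output a solution only on the smaller side of the program. Third, the lower bounds concern finding solutions from block-encodings. We do not claim them for exact entry queries or for estimating $\mathrm{OPT}$ alone.

**Remaining Paper Organization.** Section 2 collects tools and reductions. Section 3 extracts expectation values from scarce states, and Section 4 builds the reusable Gibbs test. Section 5 uses it to amortize separation. Section 6 proves the upper bounds, and Section 7 proves the lower bounds.

## 2 Preliminaries

### 2.1 Notation and Conventions

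A unitary block-encodes $X$ with normalization $\alpha$ if its top-left block is $X/\alpha$. Input oracles have normalization one and may be controlled or inverted. We write $\{H\ge a\}$ for the span of the eigenvectors of $H$ with eigenvalue at least $a$.

Let $\Lambda$ be an integer that is a sufficiently large multiple of $\log(2Nd/\varepsilon)$, and let $P=d\Lambda$. The notation $\widetilde O$ hides powers of $\Lambda$.

- A procedure is **cheap** if it uses $\operatorname{poly}(P)/\varepsilon$ queries.
- An operator is **cheap** if it has a cheap block-encoding with normalization $\operatorname{poly}(P)$.
- **With high probability** means with failure probability at most $P^{-c}$ for any prescribed constant $c$. The polynomials above may depend on $c$.

By appending a block $-I$ to $G$, we assume that $N$ is a power of two exceeding any required fixed power of $P$. This leaves $F$ unchanged and adds only a cheap term to our bounds.

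The block-encodings below can be implemented to error $(NP/\varepsilon)^{-c}$ at polylogarithmic overhead. We use polynomially many of them, so a hybrid argument lets us analyze them as exact.

### 2.2 Block-Encoding Tools

**Fact 2.1 ([GSLW19]).** *Block-encodings can be added and multiplied. In addition:*

1. *If a Hermitian $H$ has normalization $\beta$ and $|p|\le1$ on $[-1,1]$, then $O(\deg p)$ uses encode $p(H/\beta)$ with constant normalization.*
2. *A soft step $\chi(H)$, with $0\le\chi\le1$ rising from $0$ to $1$ on an interval of length $w$, takes $\widetilde O(1+\beta/w)$ uses. If $H\succeq I/2$, then $H^{-1}$ takes $\widetilde O(\beta)$ uses. Both have constant normalization.*
3. *If $X$ has constant normalization, $\lambda\ge1$ and $\|\lambda X\|\le1/2$, then $\widetilde O(\lambda)$ uses encode $\lambda X$ with normalization one.*
4. *If $X$ has normalization one and its nonzero singular values are at least $1/\lambda$, then $\widetilde O(\lambda)$ uses implement the partial isometry in its polar decomposition.*

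In particular, cheap operators stay cheap under polynomially long sums and products, exponentials $e^{itO}$ with $t\le\operatorname{poly}(P)$, and powers $\pm1/2$ of operators with spectrum in $[1/4,\operatorname{poly}(P)]$. We nest these constructions only to constant depth. A measurement with two cheap Kraus operators is cheap, by item 4 applied to its isometry.

**Fact 2.2 ([LT20], applied to a maximally entangled state).** *Let $H$ be an $N\times N$ Hermitian matrix with normalization one, and let $0<w\le1$. With $\widetilde O(\sqrt N/w)$ uses one can, with high probability, estimate $\lambda_{\max}(H)$ within $w$. At the same cost one can prepare a state supported on $\{H\ge a\}$, for any given $a\le\lambda_{\max}(H)-w$.*

### 2.3 Mapping SDPs to Eigenvalue Minimization

The game defined by Hermitian contractions $A_1,\dots,A_m$ has value

$$
\mathrm{val}=\min_p\lambda_{\max}\Big(\sum_jp_jA_j\Big)=\max_\rho\min_j\operatorname{Tr}(A_j\rho),
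$$

where $p$ is a distribution and $\rho$ a density matrix. Each player faces an instance of Theorem 1.1:

$$
\begin{aligned}
G(p)&=\sum_jp_jA_j, &(N,d)&=(n,m-1),\\
G(\rho)&=-\sum_j\operatorname{Tr}(A_j\rho)\,|j\rangle\langle j|, &(N,d)&=(m,n^2-1).
\end{aligned}\tag{1}
$$

Either matrix is block-encoded by one input query, conjugated by a circuit that prepares $\sum_j\sqrt{p_j}|j\rangle$ or a purification of $\rho$.

**Lemma 2.3.** *An SDP reduces to $O(\log(2\gamma))$ games with dimensions $m+1$ and $n+1$, solved to accuracy $\Theta(1/\gamma)$. Conversely, a game at accuracy $\Theta(1/\gamma)$ reduces to an SDP with one more constraint. In both directions, dual solutions correspond to strategies $p$ and primal solutions to strategies $\rho$.*

*Proof.* The forward reduction is standard; see [BDGV26, Section 2]. For $|g|\le2R$, take the game with matrices

$$
D_0=(C\oplus0)-\tfrac gRI,\qquad D_j=\tfrac{b_j}RI-(A_j\oplus0),
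$$

which have norm at most three. An optimal primal solution shows that its value is nonnegative if $g\le\mathrm{OPT}$. An optimal dual solution shows that its value is at most $-(g-\mathrm{OPT})/(R(1+r))$ otherwise. Binary search therefore locates $\mathrm{OPT}$ within $\varepsilon/8$.

For $g\in[\mathrm{OPT}-\varepsilon/2,\mathrm{OPT}]$, the leading block of $R\rho$ is a primal solution whenever $\rho$ is near-optimal.

For $g\in[\mathrm{OPT}+\varepsilon/2,\mathrm{OPT}+\varepsilon]$, a near-optimal $p$ satisfies $\sum_jp_jD_j\prec0$. Primal feasibility forces $p_0>0$, and the last diagonal entry gives $u:=(p_0g-\sum_{j\ge1}p_jb_j)/R>0$. Hence $((p_1,\dots,p_m)+ue_1)/p_0$ is dual feasible with objective $g$.

For the converse, take $C=I$ and the constraints $\operatorname{Tr}((2I-A_j)X/3)\le1$ and $\operatorname{Tr}X\le3$. Then $R=r=3$ and $\mathrm{OPT}=3/(2-\mathrm{val})\in[1,3]$. Normalizing a primal solution, or the dual multipliers of the first $m$ constraints, gives an $O(\varepsilon)$-optimal strategy. If those multipliers vanish, any $p$ will do. ∎

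## 3 Reading Many Expectation Values from a Scarce State

A cutting plane needs the expectation values of some violating state. It does not matter which one.

**Definition 3.1.** A *witness* for a subspace $\mathcal S$ is a stored resource that supports one call of the following cheap procedure. The input consists of cheap Hermitian contractions $O_0,\dots,O_{d+1}$, a number $c$ with $\mathcal S\subseteq\{O_0\ge c\}$, and a precision $\zeta=1/\operatorname{poly}(P)$. The output is a list $o_0,\dots,o_{d+1}$. With high probability, some density matrix $\bar\rho$ satisfies

$$
|o_l-\operatorname{Tr}(O_l\bar\rho)|\le\zeta\quad\text{for all }l,\qquad \operatorname{Tr}(O_0\bar\rho)\ge c-\zeta.\tag{2}
$$

A witness for $\mathcal S$ is also a witness for every larger subspace. We use two kinds.

**Lemma 3.2.** *One copy of any state supported on $\mathcal S$ is a witness for $\mathcal S$.*

*Proof.* For integers $J$ and $J'$ chosen below, define

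$$
\mathcal T(O)=\frac1{J'}\sum_{u=0}^{J'-1}e^{iuO_0}Oe^{-iuO_0}.
$$

Repeat the following $J$ times on the same copy. Pick $l$ uniformly at random, and perform the measurement with outcomes $\pm1$ and Kraus operators $\sqrt{(I\pm\mathcal T(O_l)/2)/2}$. Let $o_l$ be $2(d+2)/J$ times the sum of the outcomes in the steps that picked $l$.

Let $\rho_s$ be the state before step $s$, conditioned on the history, and put $\bar\rho=J^{-1}\sum_s\mathcal T^*(\rho_s)$. Then $o_l-\operatorname{Tr}(O_l\bar\rho)$ is an average of $J$ martingale differences of size $O(d)$. Azuma's inequality gives the first part of (2) with $J=\operatorname{poly}(P)$.

For the second part, let $\Theta=\sin O_0$. The sum defining $\mathcal T$ telescopes under conjugation by $e^{\pm iO_0}$, so $\|[\mathcal T(O_l),\Theta]\|\le2/J'$. By the power series of the square root, each Kraus operator commutes with $\Theta$ up to $O(1/J')$.

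Fix the indices $l$. Any initial segment of the measurements dilates to an isometry $W$ with $\|\Theta W-W\Theta\|=O(J/J')$. Let $E_+$ and $E_-$ be the spectral projectors for $O_0\ge c$ and $O_0\le c-\zeta/2$. The corresponding eigenvalues of $\Theta$ lie on opposite sides of an interval of length $\zeta/4$. The Davis–Kahan bound for Sylvester equations [Bha97, Chapter VII] gives

$$
\|E_-WE_+\|\le\frac4\zeta\|\Theta W-W\Theta\|=O\Big(\frac J{J'\zeta}\Big).
$$

Thus $\mathbb E\operatorname{Tr}(E_-\rho_s)=O((J/(J'\zeta))^2)$. For a large enough $J'=\operatorname{poly}(P)$, Markov's inequality gives $J^{-1}\sum_s\operatorname{Tr}(E_-\rho_s)\le\zeta/4$ with high probability. Since $\mathcal T(O_0)=O_0$, the second part of (2) follows. ∎

For a projector $Q$ of rank $q$, the *Slater determinant* $\Psi_Q$ is the antisymmetrized tensor product of an orthonormal basis of its range. It is independent of the basis up to a phase.

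**Lemma 3.3.** *Let $Q$ be a cheap projector of known rank $q\le\operatorname{poly}(P)$. Given $\Psi_Q$ and a cheap Hermitian contraction $O$, one can cheaply estimate $\operatorname{Tr}(QO)$ within $1/\operatorname{poly}(P)$, with high probability and without changing $\Psi_Q$.*

*If $B$ is a cheap contraction with $\operatorname{Tr}(QB^\dagger B)\ge1/\operatorname{poly}(P)$, then $\Psi_Q$ is a witness for the range of $B$, and it survives that use.*

*Proof.* The case $q=0$ is trivial. A unitary that preserves the range of $Q$ acts on $\Psi_Q$ by its determinant on that range. Therefore

$$
\big(e^{iQOQ/q}\big)^{\otimes q}\Psi_Q=e^{i\operatorname{Tr}(QO)/q}\,\Psi_Q,
$$

and phase estimation proves the first claim. For the second, take $\bar\rho\propto BQB^\dagger$ and estimate each ratio $\operatorname{Tr}(QB^\dagger O_lB)/\operatorname{Tr}(QB^\dagger B)$. ∎

## 4 A Reusable Test for Gibbs States

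We now build a device that tests a Gibbs state against $L$ adaptively chosen operators. Its setup costs about as much as $\sqrt L$ preparations of that state.

**Theorem 4.1 (Gibbs monitor).** *Suppose that one query block-encodes a Hermitian $H$ with normalization $\beta$, where $1\le\beta\le\operatorname{poly}(P)/\varepsilon$. Let $\varrho=e^H/\operatorname{Tr}e^H$, $L\le\operatorname{poly}(P)$ and $\nu=1/\operatorname{poly}(\Lambda)$. With $\widetilde O(\beta\sqrt{NL})$ queries and cheap further work, one can set up a monitor with the following behavior.*

*It receives up to $L$ adaptively chosen cheap contractions $B$. For each, it cheaply either reports "pass" or supplies a witness for the range of $B$. With high probability, at all times,*

$$
\operatorname{Tr}\big(\varrho\,D(I+D)^{-1}\big)\le\nu,\qquad\text{where }D=\sum_{B\text{ passed}}B^\dagger B.\tag{3}
$$

The proof splits $\varrho$ into two parts, stores each, and then tests each.

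### 4.1 Splitting the Gibbs State

The function $f_a(x)=(1+e^{a-x})^{-1/2}$ is analytic and bounded by one on the strip $|\operatorname{Im}x|\le\pi/2$. By Bernstein's approximation theorem and Fact 2.1, $f_a(H)$ costs $\widetilde O(\beta)$ queries.

First use Fact 2.2 to find $a$ with $a-\lambda_{\max}(H)\in[2,4]$. Then $\operatorname{Tr}f_a(H)^2$ is $\Omega(1)$ and lies between $0.88$ and $1$ times $e^{-a}\operatorname{Tr}e^H$. Amplitude estimation [BHMT02] on a maximally entangled state approximates it within ten percent. In $\widetilde O(\beta\sqrt N)$ queries we thus obtain a number $Z$ such that

$$
\sigma=e^H/Z\quad\text{satisfies}\quad\tfrac18\le\operatorname{Tr}\sigma\le\tfrac14.
$$

Define

$$
\Phi=L\sigma(I+L\sigma)^{-1},\qquad\tau=\Phi/L.
$$

Then $\operatorname{Tr}\Phi\le L/4$, and $\sqrt\Phi=f_{\log(Z/L)}(H)$ costs $\widetilde O(\beta)$ queries.

Draw $\theta$ uniformly from $[1,2]$, and let $Q$ project onto $\{\sigma\ge\theta/L\}$. At most $L$ eigenvalues of $\sigma$ exceed $1/(2L)$. With high probability, the threshold $\log(Z\theta/L)$ is therefore $1/\operatorname{poly}(P)$ away from the spectrum of $H$, and so $Q$ is cheap. Comparing eigenvalues gives

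$$
\operatorname{rank}Q\le L,\qquad Q\Phi Q\succeq Q/2,\qquad\varrho\preceq8Q+24\tau.\tag{4}
$$

### 4.2 Storing the Two Parts

A *sample of $\tau$* is a register with a flag qubit. Its flagged component has the subnormalized state $\tau$. All tests below act trivially on the unflagged component and let it pass.

**Lemma 4.2.** *A sample of $\tau$ costs $\widetilde O(\beta\sqrt{N/L})$ queries.*

*Proof.* Apply $\sqrt\Phi$ to half of a maximally entangled state. The resulting vector has reduced state $\Phi/N$ and squared norm at most $L/(4N)$. Amplify it by the factor $\sqrt{N/L}$, using Fact 2.1(3). ∎

**Lemma 4.3.** *With high probability, $\widetilde O(\beta\sqrt{NL})$ queries and cheap further work produce $\Psi_Q$ and the rank of $Q$.*

*Proof.* We use a subsampled randomized Hadamard transform [Tro11]. Multiply the rows of the normalized Hadamard matrix by $2\Lambda$-wise independent signs, and call its columns $u_1,\dots,u_N$. Khintchine's inequality gives

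$$
\mathbb E\big(Nu_x^\dagger\Phi u_x\big)^\Lambda\le(2\Lambda\operatorname{Tr}\Phi)^\Lambda.
$$

By Markov's inequality and a union bound, $Nu_x^\dagger\Phi u_x\le2\Lambda L$ for all $x$ with high probability.

Sample $J=O(\Lambda^2L)$ columns independently. They are distinct with high probability, by our padding of $N$, and so form an isometry $U:\mathbb C^J\to\mathbb C^N$. Put $X=\sqrt{N/J}\,\sqrt\Phi\,U$.

The matrix $XX^\dagger$ has mean $\Phi\preceq I$. It is a sum of independent positive terms of norm at most $2\Lambda L/J$. The matrix Bernstein inequality [Tro12] gives $\|XX^\dagger-\Phi\|\le1/4$ with high probability. Hence, by (4),

$$
\|X\|\le2,\qquad QXX^\dagger Q\succeq Q/4.
$$

By Fact 2.1(3), $X/4$ costs $\widetilde O(\beta\sqrt{N/J})$ queries. By Fact 2.1(4), the partial isometry $W$ in the polar decomposition of $QX$ has the same cost, up to logarithms and cheap work. It satisfies $WW^\dagger=Q$.

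Prepare the totally antisymmetric state in $(\mathbb C^J)^{\otimes J}$, which requires no queries. Measure the projector $W^\dagger W$ on every factor. The state is the Slater determinant of every orthonormal basis, including one that diagonalizes $W^\dagger W$. So exactly $\operatorname{rank}Q$ factors give outcome one. They are left in $\Psi_{W^\dagger W}$, unentangled from the others. Applying $W$ to each gives $\Psi_Q$. In total, we used $W$ and its inverse $O(J)$ times. ∎

### 4.3 A Sequential Measurement

A state can pass a sequence of slowly rotating projective tests simply by following them. The next measurement makes passing depend only on the sum of the tests.

**Lemma 4.4.** *There is a cheap way to test a sample of $\tau$ successively against at most $L$ cheap contractions, with two properties.*

1. *If the sample fails the test $B$, it is left in the range of $B$.*
2. *The probability of passing a given sequence of tests is*
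$$
s(D)=1-\operatorname{Tr}\big(\tau D(I+D)^{-1}\big),\qquad D=\sum B^\dagger B.
$$

*Proof.* Suppose that the tests passed so far have sum $D$, and that the next test is $B$. Put $D'=D+B^\dagger B$ and $E=B(I+D)^{-1/2}$. Use the cheap Kraus operators

$$
E_{\rm pass}=(I+D')^{-1/2}(I+D)^{1/2},\qquad E_{\rm fail}=E\,(I+E^\dagger E)^{-1/2}.
$$

Since $I+E^\dagger E=(I+D)^{-1/2}(I+D')(I+D)^{-1/2}$, we have $E_{\rm pass}^\dagger E_{\rm pass}=(I+E^\dagger E)^{-1}$. The two operators therefore form a measurement.

The range of $E_{\rm fail}$ lies in that of $B$, which proves the first property. The product of successive pass operators telescopes to $(I+D)^{-1/2}$, which proves the second. ∎

### 4.4 Proof of Theorem 4.1

Prepare $\Psi_Q$ and a pool of

$$
S=L+\lceil96(L+\Lambda)/\nu\rceil=\widetilde O(L)
$$

samples of $\tau$. Lemmas 4.2 and 4.3 give the claimed setup cost. On receiving $B$, proceed as follows.

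1. Estimate $\operatorname{Tr}(QB^\dagger B)$ within $\nu/(64L)$, using Lemma 3.3. If the estimate exceeds $3\nu/(64L)$, supply $\Psi_Q$ as the witness and stop.
2. Test the samples against $B$ one at a time, using Lemma 4.4. At the first failure, remove that sample, supply it as the witness, and stop.
3. If no sample fails, report "pass".

The witnesses are valid by Lemmas 3.2 and 3.3. Every passed $B$ has $\operatorname{Tr}(QB^\dagger B)\le\nu/(16L)$, so

$$
\operatorname{Tr}\big(QD(I+D)^{-1}\big)\le\operatorname{Tr}(QD)\le\nu/16.\tag{5}
$$

Sample $j$ keeps its own sum $D_j$ of the tests that it has passed. Each remaining sample has $D_j\succeq D$. Operator monotonicity of the inverse gives

$$
s(D_j)\le s(D)\le e^{-x},\qquad x:=\operatorname{Tr}\big(\tau D(I+D)^{-1}\big).
$$

Conditioned on the classical history, the remaining samples are in a product state. A test that would change $D_j$ to $D_j'$ is passed with conditional probability $p=s(D_j')/s(D_j)$.

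Start a process at one. After each individual test, multiply it by $p^{-1/2}$ on a pass and by $1/2$ on a failure. It is a nonnegative supermartingale, because $\sqrt p+(1-p)/2\le1$. By Ville's inequality, it stays below $e^\Lambda$ with probability at least $1-e^{-\Lambda}$.

At most $L$ samples fail, and each remaining sample contributes the factor $s(D_j)^{-1/2}$. All other pass factors are at least one. Hence

$$
e^{(S-L)x/2}\,2^{-L}\le e^\Lambda,
$$

so $x\le\nu/48$. Together with (4) and (5), this proves (3). ∎

## 5 Amortized Separation

We now assume the promise $\min_YF\le-\varepsilon$ and seek a point with $F\le\varepsilon$. The points tested by the algorithm come from a learner.

**Definition 5.1.** Fix a parameter $T\le\operatorname{poly}(P)$. A *counterexample* to $y$ consists of a number $a\ge\varepsilon/4$ satisfying $F(y)\le\sqrt T\,a$, together with a witness for $\{G(y)\ge a\}$.

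A *learner* holds a proposal in $Y$ and cheaply updates it whenever it receives a counterexample. It has *mistake bound* $M$ if, under the promise, it receives at most $M$ counterexamples with high probability.

**Theorem 5.2.** *Suppose that a learner has mistake bound $M\le\operatorname{poly}(P)$ for every $T$ with $16\le T\le\operatorname{poly}(P)$. Under the promise, Algorithm 1 returns a point with $F\le\varepsilon$ with high probability. It uses $\widetilde O(\sqrt{NM}/\varepsilon)+\operatorname{poly}(P)/\varepsilon$ queries.*

### 5.1 The Algorithm

Let $K=16\Lambda^2$, and let $T=K^h$ be the least power with $h\ge1$ and $T\ge2M$. Set

$$
V=\frac{\varepsilon\sqrt T}4\ge\varepsilon,\qquad\delta=\frac1{9K}.
$$

For $0\le i\le h$, partition the rounds $1,\dots,T$ into consecutive *level-$i$ blocks* of length $K^i$. A level $i\ge1$ is *active* if $K^i>V^2$.

Round $t$ will produce a matrix $\Delta_t$. For an active level $i$, let $\mathcal I\supset\mathcal J$ be the blocks of levels $i$ and $i-1$ that contain $t$. Define

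$$
L=K^{i-1},\qquad\eta=\frac1{4V\sqrt L},
$$

$$
H=\eta\sum_{s\in\mathcal I,\ s<\min\mathcal J}\Delta_s,\qquad
\Gamma_t=\Big(I-\eta\sum_{s\in\mathcal J,\ s<t}\Delta_s\Big)^{-1}.\tag{6}
$$

Thus $H$ is frozen throughout $\mathcal J$, while $\Gamma_t$ records what has happened within $\mathcal J$. Let $\chi$ be a soft step equal to zero below $\varepsilon/4$ and one above $\varepsilon/2$.

> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. At each active level whose block $\mathcal J$ begins at $t$, set up a new monitor for $H$, with capacity $L$ and tolerance $\nu=\delta^3$.
> 2. Let $y_t$ be the learner's proposal. If $V<1$, compute an estimate $\widehat F$ of $F(y_t)$ within $V/8$. If $\widehat F\ge7V/8$, prepare a state in $\{G(y_t)\ge a\}$ with $a=\widehat F-V/2$, and go to step 4.
> 3. Put $\Pi_t=\chi(G(y_t))$. At each active level, submit $B_t=\frac34\Pi_t\Gamma_t$ to the monitor. At the first witness, set $a=\varepsilon/4$ and go to step 4. If all monitors pass, *accept* $y_t$, set $\Delta_t=G(y_t)-\frac\varepsilon2I$, and end the round.
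> 4. Give the learner the counterexample, and set $\Delta_t=0$.
>
> Return the average of the accepted proposals.

The counterexamples are valid. In step 2, we have $a\ge3V/8$ and $F(y_t)\le3a$, and the prepared state is a witness by Lemma 3.2. In step 3, we have $F(y_t)\le V=\sqrt T\,a$, and the range of $B_t$ lies in $\{G(y_t)\ge\varepsilon/4\}$.

### 5.2 The Multiscale Invariant

We first convert the monitor's guarantee into a bound on a resolvent.

**Lemma 5.3.** *Suppose that $D\succeq0$, $0\preceq\Gamma\preceq\frac43I$ and $\Gamma\preceq I+D$. Then, for $0<\delta\le1$,*

$$
\Gamma\preceq(1+3\delta)I+6\delta^{-2}D(I+D)^{-1}.
$$

*Proof.* Let $E$ be the spectral projector for $D\le\delta$, and let $E'=I-E$. Positivity of $\Gamma$ gives

$$
\Gamma\preceq(1+\delta)E\Gamma E+(1+\delta^{-1})E'\Gamma E'\preceq(1+\delta)^2I+\frac8{3\delta}E'.
$$

Finally, $E'\preceq2\delta^{-1}D(I+D)^{-1}$. ∎

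**Lemma 5.4.** *With high probability, every prefix of every level-$i$ block satisfies*

$$
\sum_s\Delta_s\preceq V\sqrt{K^i}\,I.\tag{7}
$$

*Proof.* We follow the run up to the first failure of a subroutine. We use induction on the last round $t$ of the prefix and, within a round, on the level.

Level zero holds because accepted proposals have $F\le V$. An inactive level holds because $\Delta_s\preceq I$ and $K^i\le V\sqrt{K^i}$.

Fix an active level $i$, with the notation of (6). In this proof, $\Gamma_{t+1}$ denotes the resolvent for the prefix of $\mathcal J$ through round $t$, even if $t$ ends the block. The invariant at level $i-1$ gives

$$
0\prec\Gamma_s\preceq\tfrac43I\qquad(\min\mathcal J\le s\le t+1).
$$

The matrices submitted to the monitor are therefore contractions. They are cheap because the sum in $\Gamma_s$, multiplied by $\eta$, has normalization $\operatorname{poly}(P)/\varepsilon$.

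If round $s$ is accepted, then $\eta\Delta_s\preceq\eta V\Pi_s^2\preceq\Pi_s^2/4$. Monotonicity of the inverse and the Woodbury identity give

$$
\begin{aligned}
\Gamma_{s+1}&\preceq\big(\Gamma_s^{-1}-\tfrac14\Pi_s^2\big)^{-1}\\
&=\Gamma_s+\Gamma_s\Pi_s(4I-\Pi_s\Gamma_s\Pi_s)^{-1}\Pi_s\Gamma_s\\
&\preceq\Gamma_s+\tfrac38\Gamma_s\Pi_s^2\Gamma_s\preceq\Gamma_s+B_s^\dagger B_s.
\end{aligned}
$$

Other rounds leave $\Gamma_s$ unchanged. Every accepted round passed this monitor, so $\Gamma_{t+1}\preceq I+D$, with $D$ as in (3). Lemma 5.3 yields

$$
\operatorname{Tr}(\varrho\,\Gamma_{t+1})\le1+3\delta+6\nu/\delta^2=1+1/K.
$$

Write $\Sigma=\sum_{s\in\mathcal J,\,s\le t}\Delta_s$. The Golden–Thompson inequality and the scalar bound $e^x\le(1-x)^{-1}$ for $x<1$ imply

$$
\operatorname{Tr}e^{H+\eta\Sigma}\le\operatorname{Tr}(e^He^{\eta\Sigma})\le\operatorname{Tr}(e^H\Gamma_{t+1})\le(1+1/K)\operatorname{Tr}e^H.
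$$

The same estimate applies to each earlier sub-block of $\mathcal I$. There are at most $K$ sub-blocks, and the trace starts at $N$, so $\operatorname{Tr}e^{H+\eta\Sigma}\le eN$. Consequently,

$$
\lambda_{\max}\Big(\sum_{s\in\mathcal I,\,s\le t}\Delta_s\Big)\le\frac{\log(eN)}\eta\le4\Lambda V\sqrt L=V\sqrt{K^i}.
$$

A union bound over the $O(Th)$ subroutine calls completes the proof. ∎

### 5.3 Proof of Theorem 5.2

At least $T-M\ge T/2$ rounds are accepted. Let $\bar y$ be the output. Since $G$ is affine, (7) at level $h$ gives

$$
G(\bar y)-\frac\varepsilon2I\preceq\frac{V\sqrt T}{T/2}\,I=\frac\varepsilon2I.
$$

Thus $F(\bar y)\le\varepsilon$.

It remains to count queries. By Fact 2.2, step 2 costs $\widetilde O(T\sqrt N/V)$ in total.

At an active level, $H$ is a multiple of $G(y)-\frac\varepsilon2I$ for an average $y$ of accepted proposals, or is zero. One query block-encodes it with normalization

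$$
\beta=2\eta KL=\frac{K\sqrt L}{2V}.
$$

This is at least one because the level is active, and it is at most $2\sqrt K/\varepsilon$. The level uses $T/L$ monitors, so Theorem 4.1 bounds their total setup cost by

$$
\widetilde O\Big(\frac TL\cdot\beta\sqrt{NL}\Big)=\widetilde O\Big(\frac{T\sqrt N}V\Big)=\widetilde O\Big(\frac{\sqrt{NT}}\varepsilon\Big),
$$

apart from cheap work. There are $h=O(\Lambda)$ levels, and $T=\widetilde O(M)$. Everything else consists of $\operatorname{poly}(P)$ cheap procedures. ∎

## 6 Learners and the Upper Bounds

### 6.1 A Learner for Every Convex Body

Reading the ordinary gradient of $F$ would require precision comparable to $\varepsilon$, which is too expensive. We instead differentiate a resolvent.

**Lemma 6.1.** *For every convex body $Y$ there is a learner with mistake bound $O(d\log(2/\varepsilon))$.*

*Proof.* Let $Y^*=\{y\in Y:F(y)\le0\}$. Shrinking $Y$ by the factor $\varepsilon/2$ toward a minimizer gives a subset of $Y^*$. Hence $\operatorname{vol}Y^*\ge(\varepsilon/2)^d\operatorname{vol}Y$.

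The learner maintains a convex body $Y'$ with $Y^*\subseteq Y'\subseteq Y$, starting from $Y$. Choose coordinates in which the uniform distribution on $Y'$ is isotropic. Then $Y'$ contains the unit ball and lies in the ball of radius $d+1$ [KLS95].

The proposal $y$ is a uniform point of the ball of radius $1/10$. A halfspace with $y$ on its boundary removes at least a $1/e-1/10>1/4$ fraction of the volume [BV04]. It therefore suffices to turn a counterexample into such a halfspace containing $Y^*$.

*A neighborhood on which $F$ is controlled.* Take any convex set. The probability that it contains $y$ but not the radius-$w$ ball about $y$ is at most $10dw$. Indeed, its intersection with the sampling ball has surface area at most that of the sampling ball. The points within distance $w$ of the boundary of this intersection occupy at most $w$ times that area.

Apply this to the $O(\Lambda)$ sets $\{F\le2^j\varepsilon\}$ with $j\ge0$ and $2^j\varepsilon\le2$. For a suitable $w=1/\operatorname{poly}(P)$, with high probability,

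$$
F(z)\le2\max\{F(y),\varepsilon\}\qquad\text{whenever }\|z-y\|\le w.
$$

Given a counterexample with threshold $a$, put $u=4\sqrt T\,a$. Then $F\le u/2$ on this ball.

*A convex separator.* On the convex set $\{F\le u/2\}$, define

$$
O(z)=\tfrac12\big(I-G(z)/u\big)^{-1}.
$$

This is a contraction, and it is cheap because $u\ge\varepsilon$. On the witness subspace,

$$
O(y)\ge\tfrac12(1+a/u)=\tfrac12+\frac1{8\sqrt T}.
$$

Use the witness with $O_0=O(y)$ and $O_l=O(y+te_l)$ for $1\le l\le d$, where $0<t\le w/2$. Let $\bar\rho$ be as in (2), and put $f(z)=\operatorname{Tr}(\bar\rho\,O(z))$.

The inverse is operator convex, so $f$ is convex. It is at most $1/2$ on $Y^*$. If $\zeta\le1/(16\sqrt T)$, it follows that

$$
\nabla f(y)\cdot(z-y)\le f(z)-f(y)\le-\frac1{16\sqrt T}\qquad\text{for all }z\in Y^*.\tag{8}
$$

*Estimating the gradient.* Put $S=I-G(y)/u\succeq I/2$. Along the $l$th axis, write

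$$
I-G(y+xe_l)/u=S^{1/2}(I-xE)S^{1/2}.
$$

Positivity at $x=\pm w$ gives $\|E\|\le1/w$. Expanding $(I-tE)^{-1}$ shows that

$$
|f(y+te_l)-f(y)-t\,\partial_lf(y)|\le2t^2/w^2.
$$

Thus $g_l=(o_l-o_0)/t$ approximates $\partial_lf(y)$ within $2t/w^2+2\zeta/t$. Choose $t$ and then $\zeta$, both inverse polynomial in $P$, so that

$$
\|g-\nabla f(y)\|<\frac1{16\sqrt T\,(d+2)}.
$$

Every $z\in Y^*$ is within distance $d+2$ of $y$, so (8) gives $g\cdot(z-y)<0$. This is the required halfspace. ∎

### 6.2 A Learner for Low Precision

**Lemma 6.2.** *If $Y$ is the simplex or the set of density matrices, and $\varepsilon^{-2}\le d$, there is a learner with mistake bound $O(\varepsilon^{-2}\log(2d))$.*

*Proof.* Choose $z_1,\dots,z_{d+1}\in Y$ such that every point of $Y$ is an affine combination of them with coefficients of size $\operatorname{poly}(d)$. For the simplex, take the vertices. For density matrices, take the pure states on the vectors $e_a$, $(e_a+e_b)/\sqrt2$ and $(e_a+ie_b)/\sqrt2$, with $a<b$.

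Use the witness with $O_0=G(y)$ and $O_l=G(z_l)$. Precision $\varepsilon/\operatorname{poly}(d)$ is inverse polynomial in $d$. It gives an affine function $\ell$ within $\varepsilon/8$ of $z\mapsto\operatorname{Tr}(\bar\rho\,G(z))$ on $Y$. Then $|\ell|\le2$ and $\ell(y)\ge0$, while $\ell(y^*)\le-\varepsilon/2$ at a minimizer $y^*$.

Feed these losses to scalar or matrix multiplicative weights [AK16], with step size a small multiple of $\varepsilon$. After $M$ counterexamples, the regret is at least $M\varepsilon/2$ and at most $M\varepsilon/4+O(\log(2d)/\varepsilon)$. ∎

### 6.3 Proof of Theorem 1.1 and the Upper Bounds in Theorem 1.2

Write $F^*=\min_YF$. For $g\in[-1,2]$, apply Theorem 5.2 to $(G-gI)/3$ with accuracy $\varepsilon/30$, using the appropriate learner. Stop the run if it exceeds its query budget. If it returns $y$, estimate $F(y)$ within $\varepsilon/10$. Call $g$ *successful* if this estimate is at most $g+\varepsilon/5$.

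With high probability, each tested $g\ge F^*+\varepsilon/10$ is successful. Each successful $g$ comes with a point satisfying $F(y)\le g+3\varepsilon/10$. Binary search therefore finds a successful $g\le F^*+\varepsilon/5$ in $O(\log(2/\varepsilon))$ runs. This proves Theorem 1.1.

Now combine Lemma 2.3 with the two formulations in (1). For all $m$, $n$ and $\gamma$, we obtain

$$
\begin{aligned}
\text{a dual solution in}&\quad\widetilde O\big(\sqrt n\,\gamma\min\{\sqrt m,\gamma\}+m^{O(1)}\gamma\big)\ \text{queries},\\
\text{a primal solution in}&\quad\widetilde O\big(\sqrt m\,\gamma\min\{n,\gamma\}+n^{O(1)}\gamma\big)\ \text{queries}.
\end{aligned}
$$

For a large enough constant $\kappa$, the second term is absorbed when $n\ge m^\kappa$ and $m\ge n^\kappa$, respectively. ∎

## 7 Lower Bounds

We hide $k$ independent searches in one program, so that every good solution reveals all their answers.

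**Lemma 7.1.** *Let $\varepsilon\le1/10$ and $\theta=5\varepsilon$. Suppose that $\xi_1,\dots,\xi_k:Y\to[-1,1]$ are affine, and that for every $z\in\{\pm1\}^k$ some $y\in Y$ has $\xi_i(y)=\theta z_i$ for all $i$. If $N\ge2k$, finding an $\varepsilon$-minimizer of $F$ requires $\Omega(\sqrt{Nk}/\varepsilon)$ queries, even for diagonal $G$.*

*Proof.* Let $S=\lfloor N/(2k)\rfloor$. Index diagonal entries by *items* $(i,s,v)\in[k]\times\{\pm1\}\times[S]$, and set any remaining entries to zero. An input $x$ marks one item in each group $i$. Write $z_i$ for the sign of that item, and set

$$
G(y)_{(i,s,v)}=\tfrac14\big(-s\,\xi_i(y)+2\theta\cdot\mathbf 1[(i,s,v)\text{ is marked}]\big).
$$

Taking the maximum within each group gives

$$
F(y)=\tfrac14\Big(\theta+\max_i|\xi_i(y)-\theta z_i|\Big).
$$

The minimum is $\theta/4$. Every $\varepsilon$-minimizer has $|\xi_i(y)-\theta z_i|\le4\varepsilon<\theta$, so it determines $z$.

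Encode a Hermitian $A$ with $\|A\|\le1/2$ by the unitary

$$
\begin{pmatrix}A&\sqrt{I-A^2}\\ \sqrt{I-A^2}&-A\end{pmatrix}.
$$

The resulting oracle is block diagonal over the items. Marking an item changes only its block, and by $O(\varepsilon)$ in norm.

We use the adversary argument of [Amb02]. Draw $x$ uniformly. Obtain $x'$ by moving the mark $u$ of a uniform group to a uniform item $u'$ of the opposite sign in that group. The distribution of $(x,x')$ is symmetric.

Let $\alpha_{x,u}$ be the norm of the part of the algorithm's state that queries item $u$ on input $x$. One query changes the inner product of the states for $x$ and $x'$ by at most

$$
O(\varepsilon)\,(\alpha_{x,u}\alpha_{x',u}+\alpha_{x,u'}\alpha_{x',u'}).
$$

Given $x$, the item $u$ is uniform among $k$ items. Given $x'$, it is uniform among $kS$ items. Hence $\mathbb E\alpha_{x,u}^2\le1/k$ and $\mathbb E\alpha_{x',u}^2\le1/(kS)$. By Cauchy–Schwarz and symmetry, the expected change is $O(\varepsilon/(k\sqrt S))$.

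The inner product starts at one. It must end with modulus at most $2\sqrt2/3$, because the two inputs have different $z$. This requires $\Omega(k\sqrt S/\varepsilon)=\Omega(\sqrt{Nk}/\varepsilon)$ queries. ∎

Taking $Y=[-1,1]^d$ and $\xi_i(y)=y_i$ shows that the term $\sqrt{Nd}/\varepsilon$ in Theorem 1.1 is necessary for all $\varepsilon\le1/10$ and $N\ge2d$.

*Proof of the lower bounds in Theorem 1.2.* By Lemma 2.3, it suffices to treat games at accuracy $\varepsilon=\Theta(1/\gamma)$.

Let $q$ be a power of two, and let $\Sigma_1,\dots,\Sigma_k$ be distinct $q\times q$ Pauli matrices, where $\theta\sqrt k\le1$. On density matrices of dimension $2q$, define

$$
\xi_i(\rho)=\operatorname{Tr}\big((\Sigma_i\oplus-\Sigma_i)\rho\big).
$$

For $z\in\{\pm1\}^k$, put $W=(\theta/q)\sum_iz_i\Sigma_i$. Then

$$
\operatorname{Tr}(\Sigma_iW)=\theta z_i,\qquad\|W\|_1\le\sqrt q\,\|W\|_F=\theta\sqrt k\le1.
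$$

Let $W_\pm$ be the positive and negative parts of $W$. The state

$$
\rho=(W_+\oplus W_-)+(1-\|W\|_1)\frac I{2q}
$$

has $\xi_i(\rho)=\theta z_i$ for all $i$, as Lemma 7.1 requires.

*Dual solutions.* Use the $k=q$ diagonal Pauli matrices. Then $\rho$ is a distribution on $2q$ points. Choose the largest $q$ with $2q\le m$ and $q\le\theta^{-2}$, and let $A_j=G(e_j)$. Repeat constraints to reach $m$. If $n\ge m$, Lemma 7.1 with $N=n$ gives

$$
\Omega\big(\sqrt n\,\gamma\min\{\sqrt m,\gamma\}\big).
$$

*Primal solutions.* Use all $k=q^2$ Pauli matrices, choosing the largest $q$ with $2q\le n$ and $q\le1/\theta$. Extend the observables $\Sigma_i\oplus-\Sigma_i$ by zero to dimension $n$. Give item $(i,s,v)$ the constraint matrix

$$
\tfrac14\big(s(\Sigma_i\oplus-\Sigma_i)-2\theta\cdot\mathbf 1[(i,s,v)\text{ is marked}]\,I\big).
$$

The second formulation in (1) is then the instance of Lemma 7.1. The oracle for these matrices is again block diagonal over the items, and a mark changes one block by $O(\varepsilon)$. The same adversary argument applies. If $m\ge n^2$, taking $N=m$ gives

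$$
\Omega\big(\sqrt m\,\gamma\min\{n,\gamma\}\big).
$$

The extra trace constraint in Lemma 2.3 affects only constants. ∎

## References

[AG19] J. van Apeldoorn and A. Gilyén. Improvements in quantum SDP-solving with applications. ICALP 2019. arXiv:1804.05058.

[AG23] S. Apers and S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.

[AK16] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM*, 2016.

[Amb02] A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 2002.

[AV93] Y. Aharonov and L. Vaidman. Measurement of the Schrödinger wave of a single particle. *Phys. Lett. A*, 1993.

[BDGV26] F. Brandão, A. Dalzell, A. Gilyén and F. Vasconcelos. Solving sparse SDPs in sublinear time: A classical algorithm inspired by the Quantum OR lemma. arXiv:2609.40302.

[BGJST23] A. Bouland, Y. Getachew, Y. Jin, A. Sidford and K. Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. ICML 2023.

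[Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[BHMT02] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.

[BKL+19] F. Brandão, A. Kalev, T. Li, C. Lin, K. Svore and X. Wu. Quantum SDP solvers: Large speed-ups, optimality, and applications to quantum learning. ICALP 2019.

[BS17] F. Brandão and K. Svore. Quantum speed-ups for solving semidefinite programs. FOCS 2017.

[BSS12] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[BV04] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.

[CG26] C.-F. Chen and A. Gilyén. Efficiently estimating quantum thermal properties from exponentially fewer samples. arXiv:2603.16845.

[Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

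[DGS15] A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. ICML 2015.

[GSLW19] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.

[Ham22] Y. Hamoudi. Preparing many copies of a quantum state in the black-box model. *Phys. Rev. A*, 2022.

[JLL26] J. Jiang, J. Leng and L. Lin. Predicting properties of quantum thermal states from a single trajectory. arXiv:2602.12539.

[KLS95] R. Kannan, L. Lovász and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.

[LSV18] Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. COLT 2018.

[LT20] L. Lin and Y. Tong. Near-optimal ground state preparation. *Quantum*, 2020.

[LZ22] T. Li and R. Zhang. Quantum speedups of optimizing approximately convex functions with applications to logarithmic regret stochastic convex bandits. NeurIPS 2022.

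[SJLM26] A. Sannia, B. Jasser, S. Lloyd and R. Menta. Approximate Nash equilibria in zero-sum games via Heisenberg-scaling quantum estimation. arXiv:2612.39580.

[Tro11] J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
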